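# Which transform detects a change? Detection boundaries for Laplace, Hankel and characteristic function tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change-point tests for non-negative data can be built from the Laplace transform, the Hankel transform or the characteristic function, each combined with a weight. We determine what each family can detect when its weight is chosen optimally. For changes with a monotone likelihood ratio, under regularity conditions that cover gamma and half-normal laws, we obtain a necessary and sufficient condition for detecting each individual sequence of alternatives. The three conditions differ in one exponent. They show that the Laplace family dominates the Hankel family, which dominates the characteristic function family. Both gaps are polynomial: the smallest detectable shifts of an exponential law have orders $n^{-1}$, $n^{-4/5}$ and $n^{-2/3}$. We construct a single scale-invariant test, requiring no tuning, that detects everything the best Hankel and characteristic function tests detect. We also find rate-optimal tuning parameters for all three families. Only the Laplace statistic attains the minimax rate over all tests.

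---

Many nonparametric change-point tests compare an empirical integral transform of the first $k$ observations with that of the remaining ones. Hušková and Meintanis [7] used the characteristic function. By varying the weight, their construction also yields the energy distance [12] and all translation-invariant kernel distances. For non-negative data, Lukić and Milošević [11] proposed the Laplace transform and, following Baringhaus and Kolbe [1], the Hankel transform.

In the simulations of [11], both new tests outperform the characteristic function tests, usually with the Laplace test ahead. All the tests depend on a tuning parameter $a$, whose selection is left open, and other weights could be used. It is therefore not clear whether the ranking belongs to the transforms or to the weights that were tried. Large differences in power between discrepancies that identify the same change are also reported in the review [15].

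Earlier work on weights addresses other questions. Selection rules are proposed in [4, 16]. Suitably tuned translation-invariant kernels attain, or nearly attain, minimax rates over smoothness classes [10, 14]. Ermakov [3] describes the sequences of alternatives against which a given quadratic test is consistent. We know of no result that compares whole families of transform tests, alternative by alternative.

This paper makes that comparison for changes with a monotone likelihood ratio. These include exponential tilts, shifts of log-concave laws, and the gamma alternatives simulated in [11]. Three known ideas enter the proofs:

- Optimizing a quadratic test in Gaussian noise leads to a fourth-power norm of the signal [8].
- Weighted norms of monotone functions are comparable to those of their Fourier and Hankel transforms, by inequalities of Hardy–Littlewood and Boas type [2].
- The rate $\sqrt{\log n}$ for monotone signals is known in the Gaussian sequence model [17]. We do not claim that rate as new.

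Section 1 defines the tests and states the main theorem. Section 2 treats the choice of the weight, and Section 3 gives examples. The rates are tabulated in Appendix A, and the proofs are in Appendix B.

## 1 Test statistics

Let $X_1,\dots,X_n$ be independent. The first $k^*$ have law $F$ and the others have law $G=G_n$, where $k^*/n\to\tau\in(0,1)$. Consider the functions

$$A(z)=e^{-z},\qquad A(z)=J_0(2\sqrt z),\qquad A(z)=e^{iz},$$

which we call the *Laplace*, *Hankel* and *Fourier* cases. Triples of values below refer to them in this order.

Put $v(t)=\operatorname{Var}_FA(tX)$. A *weight* is a non-zero, non-random measure $w$ on $(0,\infty)$ with $\int v\,dw<\infty$. For fixed $\gamma\in(0,1]$, let

$$T=\max_{1\le k<n}\Big(\frac{k(n-k)}{n^2}\Big)^{\gamma}\frac{k(n-k)}{n}\int\Big|\frac1k\sum_{i\le k}A(tX_i)-\frac1{n-k}\sum_{i>k}A(tX_i)\Big|^2w(dt).\tag{1}$$

With $w(dt)=e^{-at}dt$, this gives the statistics $\mathcal L_{n,\gamma,a}$, $\mathcal J_{n,\gamma,a}$ and $T^{(1)}_{n,\gamma,a}$ of [11], up to constant factors.

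Let $T^\pi$ be the statistic after a uniform random permutation $\pi$ of the sample. The permutation $p$-value is $\hat p=P(T^\pi\ge T\mid X_1,\dots,X_n)$. A test *detects* $(G_n)$ if $\hat p\to0$ in probability, that is, if it is consistent at every level. It is *powerless* if $\hat p$ is asymptotically uniform on $(0,1)$.

**Assumptions.** The law $F$ is fixed and has a unimodal density $f$ on $(0,\infty)$. For some $p\ge1$,

$$f(x)\asymp x^{p-1}\quad(0<x\le1),\qquad f(x)\le C(1+x)(1-F(x))\quad(x>0).$$

There is a fixed bounded function $f^*\ge2f$ with $f^*(x)\le Cx^{p-1}$ and $\int(1+x^4)f^*(x)\,dx<\infty$. The class $\mathcal G$ of *ordered changes* consists of all laws with a density $g\le f^*$ for which $g/f$ is monotone, in either direction.

Gamma laws with shape $p\ge1$ satisfy the assumptions on $F$. So do the absolute values of normal variables and of Student variables with more than four degrees of freedom, with $p=1$.

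The weight may depend on $n$, $F$ and $G_n$. Let $\lambda_j$ be the eigenvalues of the centred kernel of (1) in $L^2(F)$, as in Theorem 1 of [11], and put $\sigma_n^2=\sum_j\lambda_j^2$. We call $(w_n)$ *admissible* if

$$\int_{[1,\infty)}\sqrt{v(t)}\,w_n(dt)=o(\sqrt n\,\sigma_n).\tag{2}$$

This condition controls the diagonal terms of (1).

**Remark 1.** Let $t_n=o(n)$, or $t_n=o(n^{1/p})$ in the Laplace case. Every sequence of weights supported in $(0,t_n]$ is admissible, whatever its shape. So are $e^{-t/t_n}dt$ and $e^{-(t/t_n)^2}dt$. Every fixed weight with $w([1,\infty))<\infty$ is admissible, including the weight $t^{-2}dt$ of the energy distance.

For $G\in\mathcal G$, write $\Delta=|G-F|$ and $m=\int_0^\infty\Delta(x)\,dx$. The number $m$ is the absolute change in the mean. Define

$$D_\theta(G)=\Big[m^4+\int_0^1\Big(\frac{\Delta(x)}{x^\theta}\Big)^4\frac{dx}{x}\Big]^{1/4}.$$

**Theorem 1.** *Let $(G_n)$ be any sequence in $\mathcal G$, and put*

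$$\theta=\frac p2\ \ \text{(Laplace)},\qquad\theta=\frac38\ \ \text{(Hankel)},\qquad\theta=\frac14\ \ \text{(Fourier)}.$$

*There is an admissible sequence of weights for which the test detects $(G_n)$ if and only if*

$$\sqrt n\,D_\theta(G_n)\to\infty.$$

*If $\sqrt n\,D_\theta(G_n)\to0$, the test is powerless for every admissible sequence of weights.*

Since $D_{1/4}\le D_{3/8}\le D_{p/2}$, every ordered change that the Fourier family detects is detected by the Hankel family. Every ordered change that the Hankel family detects is detected by the Laplace family.

The exponents come from localization. An ordered change can have fine structure only near the ends of the support. The function $e^{-tx}$ examines an interval of length $1/t$ at the origin and ignores the rest of the sample. The Hankel function decays only as $(tx)^{-1/4}$, and the Fourier function does not decay. Both therefore collect noise from observations that carry no signal, and averaging over $t$ removes only part of it.

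## 2 Power study

We now study analytically the power of weights that do not depend on $G_n$.

**Remark 2.** Suppose that $w$ is fixed and $\int t^2dw<\infty$, as for $e^{-at}dt$ with fixed $a$. Then none of the three tests detects a sequence in $\mathcal G$ unless $\sqrt n\,m\to\infty$. In that case the ordinary CUSUM test for the mean also detects it.

One way to do better is to average over $a$. Fix any $r\in[3/4,1)$. Integrating the Laplace kernel $1/(x+y+a)$ against $a^{-r}da$ gives a multiple of

$$(x+y)^{-r},$$

which corresponds to the weight $t^{r-1}dt$. Let $\hat p_1$ be the resulting permutation $p$-value. Let $\hat p_2$ be that of the CUSUM statistic, in which the integral in (1) is replaced by the squared difference of the sample means. The CUSUM statistic is the rescaled limit of $\mathcal L_{n,\gamma,a}$ as $a\to\infty$.

**Theorem 2.** *The $p$-value $2\min(\hat p_1,\hat p_2)$ is valid for every i.i.d. positive sample and does not depend on the unit of measurement. It tends to zero in probability for every sequence in $\mathcal G$ that is detected by some Hankel or Fourier test with admissible weights.*

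The other way is to let $a$ decrease with $n$. To compare the families with arbitrary tests, we use Hellinger separation on a bounded interval:

$$\mathcal G(\rho)=\Big\{G\in\mathcal G:\ n\int_0^1(\sqrt g-\sqrt f)^2dx\ge\rho\Big\}.$$

By rescaling, $[0,1]$ may be replaced by any fixed interval $[0,x_0]$.

**Theorem 3.** *Let $p=1$, and put*

$$a_n=n^{-1},\ n^{-4/5},\ n^{-2/3},\qquad\rho_n^*=\sqrt{\log n},\ n^{1/5},\ n^{1/3}.$$

1. *If $\rho_n/\rho_n^*\to\infty$, the test with weight $e^{-a_nt}dt$ detects every sequence $G_n\in\mathcal G(\rho_n)$.*
2. *In the Hankel and Fourier cases, if $\rho_n/\rho_n^*\to0$, there is a sequence $G_n\in\mathcal G(\rho_n)$ against which the test is powerless for all admissible weights.*
3. *If $\rho_n=o(\sqrt{\log n})$, every level-$\alpha$ test has worst-case power at most $\alpha+o(1)$ over $\mathcal G(\rho_n)$, even if it uses $F$ and $k^*$.*

Thus the Laplace statistic of [11], with $a=1/n$ and no other modification, is minimax rate optimal among all tests. The other two families miss this rate by a power of $n$.

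## 3 Examples

### 3.1 Gamma models

Let $F$ be the gamma law with shape $p\ge1$. Let $G$ be the law of $bX+u$, where $1\le b\le2$ and $0\le u\le1/2$. The cases $p=1$ and $p=2$ are local versions of models G1 and G2 of [11].

The likelihood ratio is non-decreasing, and we may take $f^*(x)=Cx^{p-1}e^{-x/2}$. We have $m=u+p(b-1)$ and

$$\Delta(x)\asymp x^{p-1}\min(x,u)+(b-1)x^p,\qquad 0<x\le1.$$

Hence

$$D_\theta\asymp(b-1)+u^{\min(1,\,p-\theta)},$$

where the last term gains a factor $\log^{1/4}(1/u)$ if $p-\theta=1$.

For $p=1$, the detection boundaries for the shift are $n^{-1}$, $n^{-4/5}$ and $n^{-2/3}$. No test improves on the first, because the total variation distance of a pure shift is at most $u$. For a pure change of scale, all three families have the boundary $n^{-1/2}$.

### 3.2 Absolute returns

Let $F$ be half-normal. Suppose that, after the change, a fraction $\epsilon$ of the days are quiet, with volatility multiplied by $u$, where $\epsilon\le u\le1/2$. Then $G=(1-\epsilon)F+\epsilon F(\cdot/u)$ belongs to $\mathcal G$. Here $m\asymp\epsilon$ and $\Delta(x)\asymp\epsilon\min(x/u,1)$ on $(0,1]$, so $D_\theta\asymp\epsilon u^{-\theta}$.

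The three families detect the quiet days exactly when $\sqrt n\,\epsilon$ is of larger order than $u^{1/2}$, $u^{3/8}$ and $u^{1/4}$, respectively.

### 3.3 Limits of the ranking

Let $u=n^{-3/5}$. In each of the following cases a Fourier test detects the change, while every admissible Laplace test is powerless.

1. The law $F$ is standard exponential and $g=f+\frac1{10}(1_{(1,1+u]}-1_{(1-u,1]})$. Thus the likelihood ratio order cannot be replaced by the usual stochastic order.
2. The law $F$ is uniform on $[0,1]$ and $G$ is uniform on $[0,1-u]$. Thus the condition on the hazard rate cannot be dropped.

## 4 Conclusion

For ordered changes, the ranking observed in [11] persists after optimization over all admissible weights, and it holds for each sequence of alternatives. One fixed test matches the best Hankel and Fourier tests. When the density is positive at the origin, $a=1/n$ makes the Laplace test minimax rate optimal.

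These results concern detection boundaries, and they do not compare powers at a fixed sample size. The negative results allow weights chosen with full knowledge of both laws, but they do not cover weights selected from the tested sample. Such weights, unbounded densities and dependent observations remain to be studied.

## References

1. L. Baringhaus and D. Kolbe. Two-sample tests based on empirical Hankel transforms. *Statist. Papers* 56, 2015.
2. L. De Carli, D. Gorbachev and S. Tikhonov. Pitt and Boas inequalities for Fourier and Hankel transforms. *J. Math. Anal. Appl.* 408, 2013.
3. M. Ermakov. On uniform consistency of nonparametric tests I. *J. Math. Sci.* 258, 2021.
4. A. Gretton et al. Optimal kernel choice for large-scale two-sample tests. *Adv. Neural Inf. Process. Syst.* 25, 2012.
5. P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
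6. G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd ed. Cambridge University Press, 1952.
7. M. Hušková and S. G. Meintanis. Change point analysis based on empirical characteristic functions. *Metrika* 63, 2006.
8. Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
9. E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.
10. T. Li and M. Yuan. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302.
11. Ž. Lukić and B. Milošević. Change-point analysis: a new perspective for unstable financial markets. arXiv:2609.03614, 2026.
12. D. S. Matteson and N. A. James. A nonparametric approach for multiple change point analysis of multivariate data. *J. Amer. Statist. Assoc.* 109, 2014.
13. V. I. Rotar'. Limit theorems for polylinear forms. *J. Multivariate Anal.* 9, 1979.
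14. A. Schrab et al. MMD aggregated two-sample test. *J. Mach. Learn. Res.* 24, 2023.
15. H. Song. Nonparametric change-point analysis: representations, calibration, and localization. arXiv:2611.32158, 2026.
16. C. Tenreiro. On the automatic selection of the tuning parameter appearing in certain families of goodness-of-fit tests. *J. Stat. Comput. Simul.* 89, 2019.
17. Y. Wei, M. J. Wainwright and A. Guntuboyina. The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist.* 47, 2019.

## Appendix A

**Table 1.** Detection boundaries with optimal weights, and rate-optimal tuning parameters.

| | Laplace | Hankel | Fourier |
|---|---|---|---|
| Exponent $\theta$ | $p/2$ | $3/8$ | $1/4$ |
| Shift, model G1 | $n^{-1}$ | $n^{-4/5}$ | $n^{-2/3}$ |
| Shift, model G2 | $n^{-1/2}(\log n)^{-1/4}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Change of scale, G1 and G2 | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
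| Worst-case separation $\rho_n^*$, $p=1$ | $\sqrt{\log n}$ | $n^{1/5}$ | $n^{1/3}$ |
| Parameter $a$ attaining it | $n^{-1}$ | $n^{-4/5}$ | $n^{-2/3}$ |

## Appendix B

Positive constants $c,C$ do not depend on $n$, $G$ or $w$. The proof of Theorem 1 has four steps. Step (I) reduces the power of the permutation test to a signal-to-noise ratio. Step (II) bounds the noise for arbitrary weights, and Step (III) bounds the signal for arbitrary ordered changes. Step (IV) combines them.

### Step (I): Power and the signal-to-noise ratio

Put

$$\psi_k=\Big(\frac{k(n-k)}{n^2}\Big)^\gamma,\qquad\psi^*=\psi_{\lfloor n/2\rfloor},\qquad c_{ki}=\sqrt{\frac n{k(n-k)}}\Big(1\{i\le k\}-\frac kn\Big).$$

Then $T=\max_k\psi_k\|\sum_ic_{ki}\phi(X_i)\|^2$, where $\phi(x)$ is the function $t\mapsto A(tx)-E_FA(tX)$ in $L^2(w)$. We identify $\mathbb C$ with $\mathbb R^2$. In this step, $\phi=\phi_n$ may be any map into a real separable Hilbert space with $E_F\phi=0$.

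Let $\Sigma_P$ be the covariance operator of $\phi$ under $P$, so that $\sigma_n=\|\Sigma_F\|_{HS}$. Define

$$\mu=E_G\phi,\qquad K_P=E_P\|\phi-E_P\phi\|^4,\qquad S=\max_{P\in\{F,G\}}\Big(\|\Sigma_P\|_{HS}+\sqrt{K_P/n}\Big).$$

**Lemma 1.**

*(a) The test detects the change if $n\|\mu\|^2/S\to\infty$ or if $n\|\mu\|^2/\operatorname{tr}(\Sigma_F+\Sigma_G)\to\infty$.*

*(b) Suppose that $\sigma_n=1$, $K_F=o(n)$ and $\eta:=\int\|\phi\|^2|g-f|\,dx\to0$. If $n\|\mu\|^2=O(1)$, the test does not detect the change. If $n\|\mu\|^2\to0$, it is powerless.*

*Proof.* Put $e_i=1\{i>k^*\}$ and

$$Z_i=\phi(X_i)-e_i\mu,\quad V_k=\sum_ic_{ki}Z_i,\quad\xi_k=\sum_ic_{ki}e_i,\quad b=\frac1n\sum_iE\|Z_i\|^2.$$

Then $T=\max_k\psi_k\|\xi_k\mu+V_k\|^2$. The same representation holds for $T^\pi$, and given $\pi$ the vectors $Z_{\pi(i)}$ are independent and centred. In the original order, $\xi_k^2\le k\wedge(n-k)$ and $\xi_{\lfloor n/2\rfloor}^2\asymp n$.

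Doob's inequality on dyadic blocks of $k$ gives, for $0<\varepsilon\le1/2$,

$$E\max_{k\wedge(n-k)\le\varepsilon n}\psi_k\|V_k\|^2\le C\varepsilon^\gamma b,\qquad E\max_{k\wedge(n-k)\le\varepsilon n}\psi_k(\xi_k^\pi)^2\le C\varepsilon^\gamma.\tag{3}$$

The first bound holds in either order. The second uses the martingale $(n-k)^{-1}\sum_{i\le k}(e_{\pi(i)}-\bar e)$, where $\bar e$ is the mean of the $e_i$.

Call $k$ *central* if $k\wedge(n-k)>\varepsilon n$. Bounds over central indices may depend on $\varepsilon$. We have the identities

$$c_{ki}c_{kj}=\frac{1\{i,j\le k\}}k+\frac{1\{i,j>k\}}{n-k}-\frac1n,\qquad c_{ki}^2=\frac1n+\frac{n-2k}{\sqrt{nk(n-k)}}\,c_{ki}.\tag{4}$$

Let $h_{ij}$ be a completely degenerate function of the $i$th and $j$th of $n$ independent variables. By (4), $\sum_{i\ne j}c_{ki}c_{kj}h_{ij}$ is a combination of a forward and a backward martingale. Doob's inequality shows that

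$$\max_{k\text{ central}}\Big|\sum_{i\ne j}c_{ki}c_{kj}h_{ij}\Big|=O_P\Big(\max_{i\ne j}\|h_{ij}\|_{L^2}\Big).\tag{5}$$

For $h_{ij}=\langle Z_i,Z_j\rangle$, this is $O_P(S)$. Similarly, the centred diagonal part of $\|V_k\|^2$ is $O_P(\max_P\sqrt{K_P/n})$, and $\langle\mu,V_k\rangle=O_P(\|\mu\|\sqrt S)$. Both traces are at most $\sqrt n\,S$. Using the second identity in (4) for the mean of the diagonal part, we get

$$\|\xi_k\mu+V_k\|^2=b+\xi_k^2\|\mu\|^2+O_P\Big(S+|\xi_k|\,\|\mu\|\sqrt S+S|\xi_k|\,|1-2k/n|\Big),\tag{6}$$

uniformly over central $k$ and in either order.

*Part (a).* Suppose that $n\|\mu\|^2/S\to\infty$. Taking $k=\lfloor n/2\rfloor$ in (6) gives $T\ge\psi^*(b+cn\|\mu\|^2)$ with probability tending to one.

After permutation, $\xi_k^\pi=O_P(1)$ uniformly over central $k$. The central maximum is therefore at most $\psi^*b+O_P(S+\|\mu\|^2)$. By (3), the remaining maximum exceeds $\psi^*(b+\|\mu\|^2)$ with probability $O(\varepsilon^\gamma)$. Hence $E\hat p=P(T^\pi\ge T)\to0$.

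Under the trace condition, use (3) with $\varepsilon=1/2$. It gives $T^\pi=O_P(b+\|\mu\|^2)$ and $\sqrt T\ge c\sqrt n\|\mu\|-O_P(\sqrt b)$, with the same conclusion.

*Part (b): the null limit.* Let $X_i'$ be i.i.d. with law $F$. Put $Y_i=\phi(X_i')$, $V_k'=\sum_ic_{ki}Y_i$ and $b_0=\operatorname{tr}\Sigma_F\ge1$. It suffices to work along subsequences on which $b_0\to b_\infty\in[1,\infty]$ and the ordered eigenvalues of $\Sigma_F$ converge to limits $\ell_j$.

Let $N_j(u)=B_j(u)/\sqrt{u(1-u)}$ for independent Brownian bridges $B_j$, $j\ge1$, and let $R$ be their correlation function. Let $N_0$ be an independent centred Gaussian process with covariance $R^2$. We claim that the processes $\|V'_{\lfloor nu\rfloor}\|^2-b_0$, computed from two independent random permutations, converge jointly on $[\varepsilon,1-\varepsilon]$ to independent continuous copies of

$$\Xi(u)=\sum_{j\ge1}\ell_j\big(N_j(u)^2-1\big)+\Big(2-2\sum_j\ell_j^2\Big)^{1/2}N_0(u).$$

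The diagonal part is $b_0+o_P(1)$ because $K_F=o(n)$. For the off-diagonal part, condition on the permutations and replace the $Y_i$ one at a time by centred Gaussian vectors with covariance $\Sigma_F$. This is Lindeberg's method for multilinear forms; compare [13].

Each quadratic form is affine in the vector being replaced. Its linear part has the form $\omega=\langle\tilde Y_i,\sum_{j\ne i}\alpha_j\tilde Y_j\rangle$, where $|\alpha_j|\le C/n$ and each $\tilde Y_j$ is original or Gaussian. Since $E\|\tilde Y_j\|^4\le3K_F$ and $\|\Sigma_F\|_{op}\le1$,

$$E\omega^2\le C/n,\qquad E\omega^4\le C\big(n^{-2}K_F+n^{-3}K_F^2\big)=o(1/n).\tag{7}$$

Thus $E|\omega|^3=o(1/n)$. For a test function of finitely many forms with bounded third derivatives, the total replacement error tends to zero.

For Gaussian vectors, $\|V_k'\|^2-b_0=\sum_j\lambda_j(N_{jk}^2-1)$. The Gaussian arrays $(N_{jk})_k$ are i.i.d. in $j$, with covariances $\sum_ic_{ki}c_{li}$ converging to $R$. The covariances between the two orders have mean zero and variance $1/(n-1)$ over the permutations, so they vanish in probability. Keep the first $M$ terms of the series and apply Lyapunov's theorem to the rest, where $\lambda_j\le M^{-1/2}$. Letting $n\to\infty$ and then $M\to\infty$ gives the claimed finite-dimensional limits.

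For tightness, by (4) it suffices to consider the martingale $n^{-1}\sum_{i<j\le k}\langle Y_i,Y_j\rangle$. Its increments satisfy (7). Their conditional variances have $L^2$ norm $O(1/n)$, because

$$E\Big\|\Sigma_F^{1/2}\sum_{i<j}Y_i\Big\|^4\le C(n^2+nK_F).$$

The martingale Rosenthal inequality [5] bounds the fourth moment of the oscillation on a block of $hn$ indices by $Ch^2+h\,o(1)$. Summing over the blocks proves tightness with continuous limits, and hence the claim.

Let $T'$ be the statistic of the null sample. By the claim and (3), $T'-\psi^*b_0$ has a limiting distribution function $\Lambda$. There are two cases.

- If $b_\infty=\infty$, the maximizing $k/n$ tends to $1/2$. Then $\Lambda$ is the law of $4^{-\gamma}\Xi(1/2)$, which is continuous and unbounded above.
- If $b_\infty<\infty$, then $\sum_j\ell_j^2=1$, since $\sum_{j>M}\lambda_j^2\le b_0^2/M$. In this case $T'$ converges in law to
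$$\sup_{0<u<1}(u(1-u))^\gamma\Big[\sum_j\ell_jN_j(u)^2+b_\infty-\sum_j\ell_j\Big].$$
Write $N_1(u)=R(u,1/2)N_1(1/2)+\tilde N(u)$, and condition on $\tilde N$ and the other bridges. The supremum is attained in $(0,1)$, and each term is a strictly convex quadratic in $N_1(1/2)$. The supremum is therefore strictly convex and unbounded in that variable. Again $\Lambda$ is continuous and unbounded above.

*Part (b): the alternative.* Couple each $X_i$ maximally with $X_i'$, independently over $i$. Then

$$E\|Z_i-Y_i\|^2\le2\eta,\qquad E\big|\|Z_i\|^2-\|Y_i\|^2\big|\le\eta+C\|\mu\|\to0,\qquad\|\Sigma_G\|_{op}\le1+\eta.$$

The kernels $\langle Z_i,Z_j\rangle-\langle Y_i,Y_j\rangle$ are degenerate and have $L^2$ norm $O(\sqrt\eta)$. By (5), uniformly over central $k$ and in either order,

$$\|\xi_k\mu+V_k\|^2=\|V_k'\|^2+O_P\big(|\xi_k|\,\|\mu\|+\xi_k^2\|\mu\|^2\big)+o_P(1).$$

The non-central terms are $\varepsilon^\gamma O_P(b_0)$, uniformly in $\varepsilon$, and can be discarded as under the null.

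It follows that $T^\pi-\psi^*b_0$, for two independent permutations, converges to two independent variables with law $\Lambda$. Its conditional distribution function thus has mean tending to $\Lambda$ and variance tending to zero. This is Hoeffding's argument [9, Section 15.2]. Consequently,

$$\hat p=1-\Lambda(T-\psi^*b_0)+o_P(1).$$

If $n\|\mu\|^2=O(1)$, the argument of $\Lambda$ is tight. Since $\Lambda<1$ everywhere, $\hat p$ does not tend to zero. If $n\|\mu\|^2\to0$, the argument converges in law to $\Lambda$, and $\hat p$ is asymptotically uniform. ∎

### Step (II): The noise

Put

$$(\nu,\beta)=(p,0),\quad(\tfrac12,\tfrac12),\quad(0,1),\qquad\text{so that}\qquad4\theta=2\nu+\beta.$$

In all three cases $|A|\le1$, $|A'|\le1$ and $|A'(0)|=1$. For $t\ge1$,

$$\int|A(tx)|^2f^*(x)\,dx\le Ct^{-\nu},\qquad v(t)\asymp t^{-\nu},\qquad\|\partial_tA(tX)\|_{L^2(F)}\le Ct^{\beta-1-\nu/2}.\tag{8}$$

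The upper bounds follow by integration, using $|J_0(z)|+|J_1(z)|\le Cz^{-1/2}$ in the Hankel case. Since $v$ is continuous and positive, the lower bound needs checking only as $t\to\infty$.

- In the Laplace case, $Ee^{-2tX}\asymp t^{-p}$ and $(Ee^{-tX})^2\asymp t^{-2p}$.
- In the Hankel case, $J_0(z)=\sqrt{2/(\pi z)}\,(\cos(z-\pi/4)+o(1))$. Dominated convergence and the Riemann–Lebesgue lemma give $\sqrt t\,v(t)\to EX^{-1/2}/(2\pi)$.
- In the Fourier case, $v(t)\to1$.

Write $I_i=[2^i,2^{i+1})$ and $w_0=\int_{(0,1)}t^2dw$.

**Lemma 2.** *Let $P$ have a density bounded by $f^*$.*

*(a) For every weight, $\ \sigma_n^2\ge c\,w_0^2+c\sum_{i\ge0}2^{-4i\theta}w(I_i)^2$.*

*(b) For every weight, $\ \sqrt{K_P}\le Cw_0+C\int_{[1,\infty)}t^{-\nu/2}dw$.*

*(c) If $w$ has a density $w(t)$ on $[1,\infty)$, then*

$$\|\Sigma_P\|_{HS}\le Cw_0+C\Big(\int_1^\infty w(t)^2t^{1-4\theta}dt\Big)^{1/2}.$$

*Proof.* (a) Put $y_t=A(tX)-EA(tX)$. The number $\sigma_n^2$ is the integral, with respect to $w\otimes w$, of the squared Frobenius norm of the cross-covariance matrix of $y_s$ and $y_t$. Hence

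$$\sigma_n^2\ge\frac12\iint(\operatorname{Re}Ey_s\bar y_t)^2\,w(ds)\,w(dt).$$

Divide $I_i$ into $\lceil M2^{i\beta}\rceil$ equal cells. If $M$ is a large constant, (8) gives $\operatorname{Re}Ey_s\bar y_t\ge c2^{-i\nu}$ for $s,t$ in the same cell. By the Cauchy–Schwarz inequality, these cells contribute at least $c2^{-i(2\nu+\beta)}w(I_i)^2$.

The map $t\mapsto y_t/t$ extends to a continuous, non-vanishing map from $[0,1]$ into $L^2(F)$. A fixed finite partition of $(0,1)$ therefore contributes $cw_0^2$ in the same way.

(b) The fourth central moment of $A(tX)$ is at most $Ct^4$ for $t<1$ and at most $Ct^{-\nu}$ for $t\ge1$. Apply Minkowski's inequality.

(c) The norm $\|\Sigma_P\|_{HS}$ is the $L^2(P\otimes P)$ norm of the centred kernel, which is linear in $w$. The part from $(0,1)$ is bounded by its trace, hence by $Cw_0$. For the rest we may omit the centring, which is an orthogonal projection. We use

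$$\int\Big|\int z(t)A(ty)\,dt\Big|^2f^*(y)\,dy\le C\int|z(t)|^2t^{1-\nu-\beta}dt.$$

In the Hankel and Fourier cases $\nu+\beta=1$, and this is Plancherel's theorem. In the Laplace case it follows from $f^*(y)\le Cy^{p-1}$ and Hilbert's inequality in the form [6, Theorem 319]

$$\iint\frac{|z(s)z(t)|}{(s+t)^p}\,ds\,dt\le C\int|z(t)|^2t^{1-p}dt.$$

Take $z(t)=\overline{A(tx)}\,w(t)1\{t\ge1\}$, integrate in $x$, and use (8). ∎

Part (a) and the Cauchy–Schwarz inequality give

$$\int_{[1,t_n]}t^{-\nu/2}dw\le C\sigma_n\,t_n^{(\nu+\beta)/2}.\tag{9}$$

This proves Remark 1 for weights supported in $(0,t_n]$. For the exponential and Gaussian weights with $t_n\ge2$, the integral over $(t_n,\infty)$ is at most a constant times the left side of (9). If $t_n<2$, the whole integral in (2) is at most $Cw_0$. The assertion about fixed weights is immediate.

### Step (III): The signal

Put $\delta(t)=\int A(tx)(g-f)(x)\,dx$, so that $\|\mu\|^2=\int|\delta|^2dw$. Write $D=D_\theta(G)$.

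The function $h=g/f-1$ is monotone and has $F$-mean zero. With $\zeta=|dh|$, we therefore have

$$\pm h(x)=\int\big(1\{x\le u\}-F(u)\big)\zeta(du)\quad\text{a.e.},\qquad\Delta(x)=\int F(x\wedge u)\big(1-F(x\vee u)\big)\zeta(du).\tag{10}$$

In particular $G-F$ has constant sign, and $|h|\le\Delta/(F(1-F))$. Also $\Delta(y)\asymp\Delta(x)$ whenever $x/2\le y\le x\le1$. Together with $g\le f^*$, these facts give

$$|g-f|(x)\le C\frac{\Delta(x)}x,\qquad\Delta(x)\le C\min(x^p,Dx^\theta),\qquad0<x\le1.\tag{11}$$

Integrating the formula for $\Delta$ gives

$$\int_{u\le1}u^p\,\zeta(du)+\int_{u>1}u(1-F(u))\,\zeta(du)\le Cm,\qquad\text{and hence}\qquad\|g-f\|_1\le Cm.\tag{12}$$

**Lemma 3.** *The following bounds hold uniformly over $G\in\mathcal G$.*

*(a) We have $|\delta(t)|\le tm$. For each $G$, $|\delta(t)|/t\to m$ as $t\to0$.*

*(b) Put $d_i=2^{i\theta}\sup_{I_i}|\delta|$. Then $\sum_{i\ge0}d_i^4\le CD^4$. For integers $j>M\ge1$,*

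$$\Big(\sum_{i\ge j}d_i^4\Big)^{1/4}\le C2^{-cM}D+C2^{-(j-M)(p-\theta)}.$$

*(c) Let $s\ge1$. In the Laplace case, $\Delta(1/s)\le C|\delta(s)|$. In the other two cases,*

$$\Delta(1/s)\le C\int_0^\infty|\delta(sy)|e^{-y}dy.$$

*(d) For $t\ge1$, $\ \int|A(tx)-E_FA(tX)|\,|g-f|(x)\,dx\le CDt^{-\nu/2}$.*

*Proof.* (a) Integration by parts gives $\delta(t)=-t\int A'(tx)(G-F)(x)\,dx$. Use $|A'|\le1$ and dominated convergence.

(b) Let $\delta_u(t)=\int A(tx)(1\{x\le u\}-F(u))f(x)\,dx$. Put $\kappa=p$ in the Laplace case and $\kappa=3/5$ otherwise, so that $\kappa>\theta$. We first show that, for $t\ge1$,

$$|\delta_u(t)|\le\begin{cases}Cu^p\min\{1,(tu)^{-\kappa}\},&u\le1,\\[2pt]Cu(1-F(u))\,t^{-\kappa},&u>1.\end{cases}\tag{13}$$

In the Laplace case this follows from $\int_0^ue^{-tx}f\le C\min(u^p,t^{-p})$ and $\int_u^\infty e^{-tx}f\le e^{-tu}(1-F(u))$.

In the other two cases, for any interval $I\subset(0,y]$,

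$$\Big|\int_IA(tx)\,dx\Big|\le C\min(y,\,y^{1/4}t^{-3/4}).$$

For the Hankel case, this uses $\int_0^yJ_0(2\sqrt{tx})\,dx=\sqrt{y/t}\,J_1(2\sqrt{ty})$.

The upper level sets of $f$ are intervals. Integrating over the levels gives, for $u\le1$,

$$\Big|\int_0^uA(tx)f(x)\,dx\Big|\le Cu^p\min\{1,(tu)^{-3/4}\}.$$

For $u\ge1$, a level interval $I$ of $f1_{(u,\infty)}$ has a right endpoint $y$ with $y^{1/4}\le Cu^{1/4}+|I|$. Unimodality and the hazard condition give $\sup_{x>u}f(x)\le Cu(1-F(u))$. Therefore

$$\Big|\int_u^\infty A(tx)f(x)\,dx\Big|\le C(1-F(u))\min\{1,u^{5/4}t^{-3/4}\}\le Cu(1-F(u))\,t^{-3/5}.$$

Taking $u=1$ in both bounds gives $|E_FA(tX)|\le Ct^{-3/5}$, and (13) follows.

Now put $z_l=2^{l\theta}\Delta(2^{-l})+m1\{l=0\}$ for $l\ge0$. Then $\|z\|_{\ell^4}\asymp D$. By (10),

$$\int_{(2^{-l-1},2^{-l}]}u^p\,\zeta(du)\le C\Delta(2^{-l}).$$

Integrate (13) against $\zeta$, using (12) for $u>1$. This yields

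$$d_i\le C\sum_{l\ge0}2^{-\min(\theta,\,\kappa-\theta)|i-l|}z_l.$$

Young's inequality proves the first assertion. For the second, separate the terms with $|i-l|>M$. For the remaining terms use $z_l\le C2^{-l(p-\theta)}$, which follows from (11).

(c) Let $A^*(z)$ be $e^{-z}$ or $(1+z^2)^{-1}$. Both functions are decreasing and $G-F$ has constant sign, so

$$\Big|\int A^*(sx)(g-f)(x)\,dx\Big|\ge\int_{1/(2s)}^{1/s}s\,|(A^*)'(sx)|\,\Delta(x)\,dx\ge c\Delta(1/s).$$

This proves the Laplace case. The other cases follow from

$$e^{-z}=\int_0^\infty J_0(2\sqrt{yz})\,e^{-y}dy,\qquad\frac1{1+z^2}=\int_0^\infty\cos(yz)\,e^{-y}dy.$$

(d) Both $|E_FA(tX)|$ and $\sup_{x\ge1}|A(tx)|$ are at most $Ct^{-\nu/2}$, so (12) handles their contributions. By (11), the remaining part is at most

$$CD\int_0^1|A(tx)|\,x^{\theta-1}dx\le CDt^{-\nu/2}.$$

In the Hankel case the last step uses $|A(z)|\le Cz^{-1/4}$ and $\theta>1/4$. ∎

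### Step (IV): Proof of Theorem 1

*Necessity and powerlessness.* Take admissible weights, normalized so that $\sigma_n=1$. Suppose that $\sqrt nD=O(1)$, possibly along a subsequence. By Lemma 3(a,b), the Cauchy–Schwarz inequality and Lemma 2(a),

$$\|\mu\|^2\le m^2w_0+\sum_id_i^2\,2^{-2i\theta}w(I_i)\le CD^2.$$

Lemma 2(a,b) and (2) give $K_F=o(n)$. Lemma 3(d) gives

$$\eta\le Cw_0\int(1+x)^2|g-f|\,dx+CD\int_{[1,\infty)}t^{-\nu/2}dw.$$

The first term is $O(\sqrt m)$, by (12) and the fourth moment of $f^*$. The second is $o(\sqrt nD)$, by (2). Thus $\eta\to0$, and Lemma 1(b) proves both negative assertions.

*Sufficiency.* Suppose that $\sqrt nD\to\infty$. Lemma 3(a,c) gives

$$D\le Cm+C\Big(\int_1^\infty|\delta(t)|^4t^{4\theta-1}dt\Big)^{1/4}.\tag{14}$$

In the Laplace case this is the substitution $x=1/t$. In the other cases we also use Minkowski's inequality and $\int_0^\infty y^{-\theta}e^{-y}dy<\infty$.

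Define $t_n$ by $t_n^{\nu+\beta}=\sqrt n/D$. Since $D$ is bounded on $\mathcal G$, we have $t_n\to\infty$. Also $t_n^{\nu+\beta}=o(n)$, so all weights supported in $(0,t_n]$ are admissible. In each case $p-\theta\ge(\nu+\beta)/2$, and hence

$$t_n^{-(p-\theta)}\le(D/\sqrt n)^{1/2}=o(D).$$

By Lemma 3(b) with a large fixed $M$, the range $t>t_n$ eventually contributes at most $D/2$ to (14). Therefore

$$D\le C(m+Q),\qquad\text{where}\quad Q^4=\int_1^{t_n}|\delta(t)|^4t^{4\theta-1}dt.$$

If $m\ge Q$, choose $t<1$ with $|\delta(t)|\ge tm/2$ and let $w$ have mass $t^{-2}$ at $t$. Then $\|\mu\|^2\ge m^2/4$, and $S\le C$ by Lemma 2.

If $m<Q$, take

$$w(dt)=|\delta(t)|^2\,t^{4\theta-1}1\{1\le t\le t_n\}\,dt.$$

Then $\|\mu\|^2=Q^4$, and Lemma 2(b,c) with (9) gives $S\le CQ^2$.

In either case $n\|\mu\|^2/S\ge cnD^2\to\infty$. Lemma 1(a) completes the proof. ∎

### Proof of Theorem 2 and Remark 2

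Validity follows from exchangeability and Bonferroni's inequality. A change of unit multiplies each statistic by a constant and leaves its permutation $p$-value unchanged.

If a Hankel or Fourier test with admissible weights detects $(G_n)$, then $\sqrt nD_{3/8}\to\infty$ by Theorem 1. Both statistics in Theorem 2 have bounded covariance traces, since $\int(x^{-r}+x^2)f^*(x)\,dx<\infty$.

For the CUSUM statistic, $\|\mu\|^2=m^2$. For the Laplace statistic, Lemma 3(c) gives

$$\|\mu\|^2\ge c\int_0^1\frac{\Delta(x)^2}{x^{r}}\frac{dx}x\ge c\sum_{l\ge0}\big(2^{3l/8}\Delta(2^{-l})\big)^2\ge c\Big[\int_0^1\Big(\frac{\Delta(x)}{x^{3/8}}\Big)^4\frac{dx}x\Big]^{1/2}.$$

The larger of the two signals is thus at least $cD_{3/8}^2$. Apply the trace version of Lemma 1(a) along the two corresponding subsequences.

For Remark 2, we have $\|\phi(x)\|\le C(1+x)$, $\|\mu\|\le Cm$ and $\eta\le C\sqrt m$, with constants that now depend on the fixed weight. Lemma 1(b) applies along any subsequence on which $\sqrt n\,m$ is bounded. ∎

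### Proof of Theorem 3

*Part 1.* Write $a=a_n$. By (11),

$$\int_0^1(\sqrt g-\sqrt f)^2dx\le C\int_0^1\frac{\Delta(x)^2}{x^2}dx\le Ca+C\int_1^{1/a}\Delta(1/s)^2ds.$$

By Lemma 3(c), the last integral is at most $C\int|\delta(t)|^2e^{-at}dt=C\|\mu\|^2$. In the Hankel and Fourier cases, this uses $e^{-y}\le e^{-y/2}e^{-asy/2}$ for $s\le1/a$, followed by Minkowski's inequality. Since $na=O(\rho_n^*)$, we obtain $n\|\mu\|^2\ge c\rho_n$ for large $n$.

By Lemma 2,

$$S\le C+C\Big(\int_1^\infty e^{-2at}t^{1-4\theta}dt\Big)^{1/2}+Cn^{-1/2}a^{\nu/2-1}.$$

The middle term has order $\sqrt{\log n}$, $n^{1/5}$, $n^{1/3}$. The last has order $1$, $n^{1/10}$, $n^{1/6}$. Thus $S=O(\rho_n^*)$, and Lemma 1(a) applies.

*Part 2.* Let $G$ be $F$ conditioned on $(u,\infty)$, where $F(u)=\rho_n/n$. Then $G\in\mathcal G(\rho_n)$ for large $n$. We have $m\le Cu$ and $\Delta(x)\le C\min(x,u)$. Therefore

$$\sqrt nD_\theta\le C\sqrt n\,(\rho_n/n)^{1-\theta}=C(\rho_n/\rho_n^*)^{1-\theta}\to0,$$

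and Theorem 1 applies.

*Part 3.* We use a random multiscale staircase, in the spirit of [17]. For $j\ge1$, let

$$\chi_j(x)=2^j\big(1\{F(x)\le4^{-j}\}-4^{-j}\big).$$

Then $0\le E_F\chi_i\chi_j\le2^{-|i-j|}$ and $E_F\chi_j^2\ge3/4$.

Put $N=\lfloor\sqrt{\log n}/3\rfloor$. For $l=1,\dots,N$, draw $j_l$ independently and uniformly from $\{2lN+1,\dots,2lN+N\}$. For $0<\epsilon\le1$, set

$$g=(1+h)f,\qquad h=\sqrt{\epsilon/n}\,\sum_{l=1}^N\chi_{j_l}.$$

The function $h$ is non-increasing. Since $j_l\le(\log n)/3$, we have $\sup|h|\to0$, so $G\in\mathcal G$. Moreover, $nE_Fh^2\ge3\epsilon N/4$, and $nh^2\le\epsilon$ on $(1,\infty)$ for large $n$. Hence $G\in\mathcal G(c\epsilon N)$. Choose $\epsilon=\rho_n/(cN)$, which tends to zero.

Let $L$ be the likelihood ratio of the resulting mixture with respect to $F^{\otimes n}$. Let $h'$, with indices $j_l'$, be an independent copy of $h$. Then

$$E_FL^2=E(1+E_Fhh')^{n-k^*}\le e^{\epsilon N^22^{-N}}\prod_{l=1}^NE\exp\big(\epsilon2^{-|j_l-j_l'|}\big)\le e^{o(1)}\Big(1+\frac{C\epsilon}N\Big)^N\to1.$$

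The total variation distance between the mixture and the null law therefore tends to zero. The average power of any level-$\alpha$ test is at most $\alpha+o(1)$. ∎

### Proof of the claims in Section 3.3

Lemmas 1 and 2 use neither the hazard condition nor the ordering. They apply to both examples with $p=1$ and $f^*=2f$.

In both examples $\|g-f\|_1+\int\Delta\le Cu$, and $\int e^{-tx}|g-f|\,dx\le Cu/t$ for $t\ge1$. In the Laplace case, the upper bound in Lemma 3(a), the first bound in Lemma 3(b) and Lemma 3(d) therefore hold with $Cu$ in place of $m$ and $D$. Since $\sqrt n\,u\to0$, the first half of Step (IV) shows that every admissible Laplace test is powerless.

In the Fourier case, direct integration gives $|\delta(t)|\ge cu$ on $[1/u,2/u]$. Let $w$ be Lebesgue measure on this interval. Then $\|\mu\|^2\ge cu$, and $S\le Cu^{-1/2}$ by Lemma 2. Thus $n\|\mu\|^2/S\ge cn^{1/10}\to\infty$, and Lemma 1(a) shows that the test detects the change. ∎
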